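# WORST CASE ANALYSIS OF SET COVERING HEURISTICS WITH THE BEST ROW ORDER

Claude

*Autonomous unpublished manuscript*

Ho studied set covering heuristics that repeatedly select an uncovered row and take the best column through it. For two row rules he showed that the greedy bound $H(d)$ cannot be improved, where $d$ is the largest column size. We allow every row rule, including one that tries all orders. When columns are judged by cost per newly covered row, we construct instances on which every order has ratio at least $H(d)-O(d^{-1/4}\ln d)$. We also construct unit cost instances on which every order has ratio at least $H(d)-O(1)$, for all evaluation functions that strictly prefer covering more new rows. Both bounds hold for every way of breaking ties and of deleting redundant columns.

*Key words:* Set Covering, Greedy Heuristics, Row Selection, Lower Bounds.

## 1. Introduction

Chvátal [4] proved that the greedy heuristic for set covering has the tight worst case bound
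$$H(d)=\sum_{j=1}^d \frac1j .$$
Ho [8] considered a wider class, his Algorithm II, in which a row is selected first and only the columns through that row compete. He proved the lower bound $H(d)$ for two particular row rules. In this paper we ask how much can be gained by the best possible rule.

The usual examples do not settle this. Take $d\ge2$ rows, singleton columns of costs $1,\frac12,\dots,\frac1d$, and a full column of cost $1+\epsilon$. The greedy heuristic pays $H(d)$, but selecting the row with the most expensive singleton gives the optimum at once. We need a single instance that is bad for all orders, although the order may be chosen after inspecting the instance.

We consider the problem
$$\operatorname{Min}\{cx \mid Ax\ge e,\ x \text{ binary}\},$$
where $A$ is a zero-one matrix, $e$ is a vector of ones and $c>0$. A column is identified with the set $S$ of rows that it covers, and its cost is written $c(S)$. Repeated columns are allowed. Every column has at most $d$ rows, and every row lies in some column. Performance is measured by $Z_{\rm heu}/Z_{\rm opt}$, the ratio of the heuristic value to the optimal value.

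## 2. Algorithm II

Let $U$ be the set of uncovered rows. A function $f(c,k)$ evaluates a column of cost $c$ that covers $k\ge1$ new rows.

*Step 0.* Put all rows in $U$.

*Step 1.* While $U\neq\emptyset$, perform the following iteration.

(a) Select a row $i\in U$.

(b) Among the columns containing $i$, choose a column $S$ minimizing $f(c(S),|S\cap U|)$. Replace $U$ by $U\setminus S$.

*Step 2.* Output the chosen columns.

A *run* is any execution of these steps, with arbitrary selections in (a) and arbitrary resolution of ties in (b).

Ho's Algorithm II.1 selects a row lying in the fewest columns. His Algorithm II.2 selects a row with the largest difference between its two best values of $f$. He showed that under either rule no $f$ has a bound below $H(d)$, and that $f=c/k$ has the tight bound $dH(d)$.

Searching over row orders is used in practice; see Aickelin [1]. Caragiannis and Rathi [3] study the quality of the best order for matching, arborescence and satisfiability problems, under the name *price of serial dictatorship*. In a related matching problem, a well chosen order beats the greedy guarantee by a constant [5].

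For set covering, Trevisan [10] proved that a ratio of $\ln d-O(\ln\ln d)$ is hard to attain, while local search attains $H(d)-\Omega(\ln^2d/d)$ [7]. The hardness result is conditional and restricts only efficient row rules. The bounds of Angelopoulos and Borodin [2] for priority algorithms are unconditional, but they limit what the algorithm knows about the instance. Theorems 2 and 3 below need neither restriction, and they have no $\ln\ln d$ loss.

We first settle Ho's two rules, for which $H(d)$ can be replaced by $d$.

**Theorem 1.** *Suppose that ties between rows, and ties between columns with equal $c$ and $k$, go to the smallest index. For every $f$, the worst case bounds of Algorithms* II.1 *and* II.2 *are at least $d$. The function $f(c,k)=c$ attains the bound $d$.*

**Proof.** Take main rows $1,\dots,d$ and a column $O$ of cost 1 consisting of them. For each $j$, take a column $S_j$ of cost 1 consisting of row $j$ and $d-j$ additional rows of its own. Give each additional row two singleton columns of cost $\delta$. Then duplicate every column. Index the main rows first, and index the copies of the $S_j$ before those of $O$.

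A main row lies in four columns and an additional row in six. Because of the duplication, all differences in Algorithm II.2 are zero. Both rules therefore select $1,\dots,d$ in turn. When row $j$ is selected, all its columns have $c=1$ and $k=d-j+1$, so $S_j$ is chosen. Thus $Z_{\rm heu}=d$ and $Z_{\rm opt}\le1+d^2\delta$. Let $\delta\to0$.

The upper bound is the standard charging argument. With $f=c$, the chosen column costs no more than a column of an optimal cover through the selected row. Each optimal column is charged at most $d$ times. ∎

## 3. Arbitrary row rules with the greedy function

Both of our main examples start from the layered examples of Johnson [9] and Ho [8], in which the heuristic removes one layer at a time from all the optimal columns. We let a layer column carry an arbitrary extra row, so that it competes whichever row is selected. This, however, lets the row rule remove the last and most expensive layers early.

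We therefore provide many copies of those layers, called *cores*. Selecting a row in a core leaves a trace on certain *flag* rows. Later the heuristic is led to cover all but one of the cores, and the flags make it keep an undamaged one.

The following conventions apply to both examples. The rows are partitioned into $N$ *blocks*. Each block is contained in a column of cost 1, so
$$Z_{\rm opt}\le N. \tag{1}$$
Each row has a *rank* in $\{1,\dots,T\}$, where $T\le d$. Columns are described as unions of specified parts, and different descriptions count as different columns.

The *stage* of an iteration is the largest $t$ such that at least $3d$ rows of rank $t$ are uncovered when it begins. The stage is 0 if there is no such $t$. Stages do not increase, and at stage $t\ge1$ there are always enough uncovered rows of rank $t$ to complete the comparison columns used below.

An iteration is *exceptional* if it covers a new row whose rank exceeds its stage. Otherwise it is *ordinary*. Once the stage is below $t$, fewer than $3d$ rows of rank $t$ remain. Hence
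$$\text{a run has at most } 3d^2 \text{ exceptional iterations.} \tag{2}$$
We fix $d$ and let $N$ grow. Terms $o(N)$ are uniform over all runs, and constants in $O(\cdot)$ are absolute. The selected row is always denoted by $i$.

**Theorem 2.** *Let $f(c,k)=c/k$. There is a constant $C$ such that, for every $d\ge2$, some instance with columns of at most $d$ rows has the following property. Every cover contained in the output of any run of Algorithm* II *costs at least*
$$\bigl(H(d)-C\,d^{-1/4}\ln d\bigr)Z_{\rm opt}.$$
*On the other hand, every instance has a run of cost at most $H(d)Z_{\rm opt}$.*

**Proof.** Selecting a row of a globally best column reproduces the greedy heuristic, so the last assertion follows from [4]. For the lower bound we may assume that $d$ is large.

Put $p=\lfloor d^{1/4}\rfloor$, and define
$$\rho_0=0,\qquad \rho_1=1,\qquad \rho_t=\lceil(1+1/p)\rho_{t-1}\rceil\quad(t\ge2),$$
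$$g_t=\rho_t-\rho_{t-1},\qquad \sigma_t=(1+3/p)\rho_t .$$
Let $T$ be the largest index with $\sigma_T\le d$. Then $\rho_t=t$ for $t\le p$, and $\rho_T=d(1-O(1/p))$. Since $\rho_t\le(1+1/p)j$ for every integer $j>\rho_{t-1}$,
$$\frac{g_t}{\rho_t}\ge\frac{H(\rho_t)-H(\rho_{t-1})}{1+1/p}. \tag{3}$$
Define the *window*
$$W=\{t\mid p^3\le\rho_t\le100p^3\}.$$
Put $q_t=\lfloor d/\sigma_t\rfloor-1$ for $t\in W$, and $q_t=0$ otherwise.

*The rows.* A block consists of:

- $p$ disjoint *cores*, each with one row of each rank $1,\dots,p$;
- one further row of rank 1 for each core, called its *flag*;
- $g_t$ rows of rank $t$ for each $p<t\le T$.

A block has $\rho_T+p^2\le d$ rows. A core together with its flag is a *core bundle*. A *bundle* is a core bundle or a single row of rank greater than $p$, so the bundles partition the rows. A *switch* consists of one flag and any number, possibly zero, of the other core bundles of the same block. It has at most $p^2$ rows.

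*The columns.* Each block is a column of cost 1. For $1\le t\le T$, a *$t$-column* is any set of exactly $d$ rows that is a disjoint union of:

- one bundle and at most $q_t$ switches, all in different blocks;
- a set of rows of rank $t$, called the *filler*.

If its switches contain $y$ rows in total, its cost is
$$\frac d{\sigma_t}\Bigl(1+\frac{d-y}{d^3}\Bigr).$$
The second factor lies between 1 and $1+d^{-2}$. Among $t$-columns, the heuristic therefore prefers more new rows first and larger $y$ second.

*Claim 1. Consider an ordinary iteration at stage $t$. Suppose that each block in which it covers a new row has at most $(1+1/p)\rho_t$ uncovered rows of rank at most $t$. Then it chooses a $t$-column and covers at least $d/2$ new rows of rank $t$.*

Call $|S\cap U|/c(S)$ the efficiency of $S$. The bundle of $i$, completed with uncovered filler, is a $t$-column with at least $d-p$ new rows. Its efficiency is at least
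$$\sigma_t\,\frac{1-p/d}{1+d^{-2}}>(1+2/p)\rho_t .$$
A $u$-column with $u<t$ has efficiency at most $\sigma_{t-1}<(1+2/p)\rho_t$. A block, if chosen, would have efficiency at most $(1+1/p)\rho_t$.

Suppose that a $u$-column with $u>t$ were chosen. Its filler would already be covered, since the iteration is ordinary. Its new rows would then lie in at most $q_u+1$ blocks. As it costs at least $q_u+1$, its efficiency would also be at most $(1+1/p)\rho_t$.

Hence a $t$-column with at least $d-p$ new rows is chosen. At most $p+1+q_tp^2\le p+1+d/p$ of its rows are outside the filler. This proves the claim.

Let *Phase I* consist of the iterations at stages $t\ge\min W$, and *Phase II* of the rest. In Phase I the hypothesis of Claim 1 always holds, because $\rho_t+p^2\le(1+1/p)\rho_t$. If $h_t$ is the number of ordinary iterations at such a stage, then $h_t\le2g_tN/d$. In particular, Phase I has at most $2N$ ordinary iterations.

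Call a block *open* if each of its core bundles is wholly covered or wholly uncovered, and at least one is uncovered. Call it *closed* if all its flags are covered and at most one of its cores meets $U$. All blocks are initially open, and a closed block stays closed.

*Claim 2. Let $D$ be a switch of the column chosen in an ordinary iteration at a stage in $W$. If $i\notin D$, then $D\subseteq U$. If the block of $D$ is open, the iteration closes it and leaves one of its cores wholly uncovered.*

If $i\notin D$ and $D$ contains a covered row, replacing $D$ by uncovered filler improves the column. This gives the first assertion.

Now let the block be open. If $i\in D$, the bundle of $i$ is wholly uncovered. Some $t$-column through $i$ then has $d$ new rows, and so does the chosen one. Thus $D\subseteq U$ in either case.

Suppose that an uncovered core bundle of the block were disjoint from $D$. We could add it to $D$ in place of $p+1$ filler rows other than $i$. This would increase $y$ without reducing the number of new rows. Hence $D$ contains all the uncovered flags and cores of the block, except for the core belonging to its single flag. The column does not meet that core, and the claim follows.

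Call a block *defective* if it meets the column of an exceptional iteration. By (2), there are $o(N)$ defective blocks. By Claims 1 and 2, every other block is open or closed throughout Phase I.

*Claim 3. All but $o(N)$ blocks are closed at the end of Phase I.*

It suffices to show that at most $d$ blocks then have an uncovered flag. Suppose otherwise. Every ordinary iteration at a stage $t\in W$ must use $q_t$ switches. If it used fewer, an uncovered flag from a block disjoint from the column could replace a filler row other than $i$.

At least $q_t-1$ of these switches avoid $i$ and are therefore wholly uncovered. Each of them closes an open block or covers a new flag in a defective block. Consequently
$$\sum_{t\in W}(q_t-1)h_t\le N+o(N). \tag{4}$$

Let $b_t$ count the ordinary iterations of Phase I whose bundle is a row of rank $t\in W$. Then $\sum b_t\le2N$. An ordinary iteration at a stage above $t$ can cover a row of rank $t$ only as its bundle, so
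$$dh_t\ge g_tN-b_t-o(N).$$
For large $p$ we have $q_t-1\ge d/(2\rho_t)$ on $W$, and (3) gives $\sum_{t\in W}g_t/\rho_t>4$. The left side of (4) is therefore at least $2N-N/p^3-o(N)$. This contradiction proves the claim.

Call an iteration *regular* if it is ordinary and, when it belongs to Phase II, covers new rows only in blocks that were closed at the end of Phase I. All but $o(N)$ iterations are regular.

A closed block has at most $\rho_t$ uncovered rows of rank at most $t$, and at most $g_t$ of rank exactly $t$. Thus Claim 1 applies to all regular iterations, and at most $2g_tN/d$ of them occur at stage $t$. There are at most $2N$ regular iterations in all, and at most $200N/p$ at stages $t\le\max W$.

Discard the following blocks:

- those that meet the column of a nonregular iteration or are not closed at the end of Phase I, which number $o(N)$;
- those all of whose $p$ core bundles serve as bundles of regular iterations before the window, which number at most $2N/p$;
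- those containing the selected row or the bundle of a regular iteration at a stage $t\le\max W$, which number at most $400N/p$.

Each remaining block is open when the window begins. It is closed by a switch, which leaves one core wholly uncovered. No later switch lies in this block, since such a switch would avoid $i$ and contain a covered flag. Rows of the surviving core therefore occur in output columns only as filler.

Call a row of rank $t$ *private* if all output columns containing it are $t$-columns. For each $t\le p$ we have found at least $(1-402/p)N-o(N)$ private rows of rank $t$. Among all rows of rank greater than $p$, at most $2N+o(N)$ are not private. Indeed, such a row must be the bundle of a regular iteration or lie in the column of a nonregular one.

A $t$-column has $d$ rows and costs at least $d/\sigma_t$. Any cover contained in the output therefore pays at least $1/\sigma_t$ for each private row of rank $t$. Its cost is at least
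$$N\Bigl(1-\frac{402}p\Bigr)\sum_{t=1}^T\frac{g_t}{\sigma_t}-\frac{2N}p-o(N).$$
By (3), this is at least $N\bigl(H(d)-O(p^{-1}\ln d)\bigr)$ for large $N$. Together with (1), this proves the theorem. ∎

## 4. Extension to other functions: unit costs

The costs in Theorem 2 are fitted to $f=c/k$. With unit costs, all functions for which $f(1,k)$ is strictly decreasing in $k$ behave alike: they choose a column through $i$ with the most new rows. One unit cost example therefore treats all of them.

There is a new difficulty. A bad run now has about $N\ln d$ iterations, so the row rule selects about $\ln d$ rows per block. It can go on to damage a core after that core has been kept. We overcome this by nesting the cores, so that the damage is discarded repeatedly.

**Theorem 3.** *There is a constant $C$ such that, for every $d$, some unit cost instance with columns of at most $d$ rows has the following property. For every $f$ with $f(1,k)$ strictly decreasing in $k$, every cover contained in the output of any run of Algorithm* II *has at least*
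$$(H(d)-C)\,Z_{\rm opt}$$
*columns. A different such $f$ may be used in each iteration.*

**Proof.** Fix a sufficiently large absolute integer $K$. Let $T$ be the largest integer with $T^2+13T\le d$. By enlarging $C$, we may assume that $T\ge K^{10}$. Repeatedly taking tenth roots and rounding down gives integers $T_0<\dots<T_L=T$ with
$$K\le T_0<K^{10},\qquad T_{\ell-1}^{10}\le T_\ell\le T_{\ell-1}^{11}.$$

*The rows.* A *0-core* consists of $T_0$ rows of rank $T_0$. For $\ell\ge1$, an *$\ell$-core* consists of:

- $\mu_\ell=T_{\ell-1}^5$ disjoint $(\ell-1)$-cores, called its *children*;
- $2t-1$ rows of rank $t$ for each $T_{\ell-1}<t\le T_\ell$.

Each block is an $L$-core. If $m_\ell$ is the size of an $\ell$-core, induction gives
$$K\le m_\ell\le T_\ell^2+T_\ell/10,\qquad (\mu_\ell+1)m_{\ell-1}\le4T_{\ell-1}^7<T_\ell/10. \tag{5}$$

Put $t_\ell^*=\lfloor T_\ell/10\rfloor$ for $\ell\ge1$. In each $\ell$-core, assign two rows of rank $t^*_\ell$ to every row of every child. These two rows are its *$\ell$-flags*. By (5), all these pairs can be taken disjoint.

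For a child $Y$, let $\Phi(Y)$ be the set of the $2m_{\ell-1}$ $\ell$-flags of its rows. The *switch* $D(Y)$ is the union of $\Phi(Y)$ and all the children other than $Y$. We say that it *keeps* $Y$.

For $\ell\ge1$, *epoch* $\ell$ consists of the stages $T_{\ell-1}<t\le T_\ell$. Its *window* $W_\ell$ consists of the stages $t_\ell^*<t\le T_\ell$. Epoch 0 is the stage $T_0$.

Let $t$ be in epoch $\ell$. The *$t$-bundle* of a row $w$ is the smallest set that contains $w$ and is closed under taking $(\ell-1)$-flags and $\ell$-flags, where these exist. It has at most $1+2+6=9$ rows. A *$t$-pad* is the union of one $t$-bundle and a set of rows of rank $t$, again called the filler.

*The columns.* Put $s_t=t^2+12t$. For $T_0\le t\le T$, the *$t$-columns* are all sets of the following three types.

(a) A $t$-pad with $s_t$ rows.

(b) For $t\in W_\ell$, the union of a $t$-pad with $s_t-4m_{\ell-1}$ rows and a switch of an $\ell$-core.

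(c) The union of a $t$-pad with $10t$ rows and all rows of rank at most $t$ in one block. We say that the column *uses* that block.

By (5), the switch in (b) has fewer than $t$ rows, and every column has at most $d$ rows. Each block is contained in a $T$-column of type (c), so (1) holds.

Fix a run. By the bundles of an epoch we mean the bundles of the columns chosen in its ordinary iterations.

*Claim 1. An ordinary iteration at stage $t$ chooses a $t$-column with at least $s_t-8$ new rows.*

The $t$-bundle of $i$, completed with uncovered filler, gives a column of type (a) with at least $s_t-8$ new rows. A $u$-column of type (a) or (b) with $u<t$ has at most $s_{t-1}+t-1<s_t-8$ rows, so it is not chosen.

Suppose that the chosen column is a $u$-column with $u>t$, or one of type (c) with $u<t$. In the first case its filler is already covered. In both cases, all but at most $10t-10$ of its new rows have rank at most $t$ and lie in a single block $O$. Form the $t$-column of type (c) from $O$, the bundle of $i$, and uncovered filler outside $O$. It covers all those rows of $O$ and at least $10t-9$ further new rows. It is strictly better, which proves the claim.

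Since $s_t-8>10t$, each block is used by at most one ordinary iteration of type (c). There are thus at most $N$ such iterations.

Call a core *live* if it meets $U$. We show by downward induction on $\ell$ that there is a family of *good* $\ell$-cores, in distinct blocks, with the following properties when epoch $\ell$ begins.

(i) A good core contains all uncovered rows of rank at most $T_\ell$ in its block.

(ii) Any column already chosen that meets a good core was chosen in an ordinary iteration of epoch $\ell+1$, and meets that core only in its bundle.

(iii) There are at least $N-N/T_\ell$ good cores, and at most $N/T_\ell$ other $\ell$-cores are live.

For $\ell=L$, take all the blocks.

Whenever (iii) holds, at most $2N$ $\ell$-cores are live. By Claim 1, an ordinary iteration of type (a) or (b) at stage $t$ covers at least $s_t-17-t\ge t^2$ new rows of rank $t$. There are at most $4N/t$ such iterations at that stage. Hence
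$$\text{epoch }\ell\text{ has at most }5N\ln T_\ell\text{ ordinary iterations.} \tag{6}$$

Assume (i)–(iii) for some $\ell\ge1$ and all higher levels. Write
$$a=T_{\ell-1},\qquad m=m_{\ell-1},\qquad \mu=\mu_\ell=a^5.$$
Call a good $\ell$-core *reliable* if its block meets no column of an exceptional iteration, and the core meets fewer than $\mu/2$ bundles of epochs $\ell+1$ and $\ell$. Each such bundle meets at most one $\ell$-core. By (2) and (6), the number of good cores that are not reliable is
$$O(Na^{-5}\ln a)+o(N)\le N/a^4. \tag{7}$$
In particular, there are at least $N(1-1/a)$ reliable cores.

Let $X$ be reliable. For $t\in W_\ell$, it has at most $t^2+\mu m\le t^2+t$ rows of rank at most $t$. By (i), a $t$-column of type (c) using its block has at most
$$t^2+11t<s_t-8 \tag{8}$$
new rows, and is not chosen.

Filler in the window has rank greater than $t_\ell^*$. It follows that during the window, until a switch of $X$ is chosen, rows of the sets $Y\cup\Phi(Y)$ in $X$ have been covered only by bundles of epochs $\ell+1$ and $\ell$. These bundles are closed under taking $\ell$-flags. Up to that time, therefore,
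$$\text{both }\ell\text{-flags of every covered row in a child of }X\text{ are covered.} \tag{9}$$
Each of these bundles meets at most one of the sets $Y\cup\Phi(Y)$. So at least $\mu/2$ children $Y$ of $X$ are *fresh*, meaning that no bundle of these two epochs meets $Y\cup\Phi(Y)$.

*Claim 2. The first switch chosen in a reliable core keeps a child that was wholly uncovered before that iteration.*

Let the chosen column be $P\cup D(Y)$, where $P$ is its pad, and suppose that $Y\not\subseteq U$. Choose a fresh child $Y'$ with $i\notin Y'$. Let $V$ be either $U$ or $U\setminus P$, and let $v$ be the number of rows of $V$ in all the children.

By (9) and the closure of the bundle of $P$,
$$|\Phi(Y)\setminus V|\ge2|Y\setminus V|>0.$$
Also $Y'\cup\Phi(Y')\subseteq V$. Hence
$$|D(Y)\cap V|=v+m-|\Phi(Y)\setminus V|+|Y\setminus V|<v+m=|D(Y')\cap V|. \tag{10}$$

*Case 1: $i\notin\Phi(Y)$.* The column $P\cup D(Y')$ contains $i$. By (10) with $V=U\setminus P$, it has more new rows than the chosen column.

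*Case 2: $i\in\Phi(Y)$.* The bundle of $i$ is $\{i\}$. There is thus a wholly uncovered pad $P'$ that contains $i$, has $|P|$ rows and is disjoint from $D(Y')$. By (10) with $V=U$, the column $P'\cup D(Y')$ has more new rows than the chosen column.

Both cases contradict the choice made by the heuristic, and the claim follows.

*Claim 3. Ordinary iterations choose at most one switch in each $\ell$-core. When the window ends, every switch of an $\ell$-core has fewer than $5m$ uncovered rows.*

Once a switch of a core has been chosen, each switch of that core has at most $3m$ uncovered rows. A column of type (b) built on it then has at most $s_t-m<s_t-8$ new rows, and is not chosen. The same applies to a core that is not live. This proves the first assertion, and shows that the window has at most $2N$ ordinary iterations of type (b).

Next we bound the length of the window from below. For $t\in W_\ell$, the reliable cores contain at least $(2t-1)N(1-1/a)$ rows of rank $t$. All but $3d$ of them are covered by the time the stage falls below $t$. By (ii) and (8), each is covered by a bundle of epoch $\ell+1$ or $\ell$, or by filler at stage $t$. By (6), those bundles contain $O(N\ln a)$ rows altogether. Filler at stage $t$ has at most $s_t$ rows per iteration. The number of ordinary iterations in the window is therefore at least
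$$N\Bigl(1-\frac1a\Bigr)\sum_{t\in W_\ell}\frac{2t-1}{s_t}-O\Bigl(\frac{N\ln a}{a^2}\Bigr)-o(N)>4N.$$
The last inequality holds for large $K$, because the sum tends to $2\ln10>4.6$.

At most $3N$ of these iterations have type (b) or (c), so one has type (a). Suppose that at that iteration some switch had at least $5m$ uncovered rows. Together with the bundle of $i$ and uncovered filler, it would give a column with at least
$$(s_t-4m-9)+5m>s_t$$
new rows. This is impossible, and the claim follows.

We can now complete the induction. A reliable core in which no switch was chosen would end the window with a switch having at least $(\mu/2-1)m\ge5m$ uncovered rows. So exactly one switch is chosen in each reliable core. Declare the children kept by these switches to be the good $(\ell-1)$-cores. Property (i) is immediate.

At a stage $t$ of epoch $\ell$ after the window, a reliable core has at most $t^2-a^2+m\le t^2+t$ uncovered rows of rank at most $t$. Thus (8) applies throughout the epoch, and no iteration of type (c) in the epoch uses its block. Filler in this epoch has rank greater than $a$. Property (ii) now follows from Claims 2 and 3.

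There are at least $N-N/a$ good $(\ell-1)$-cores. By Claim 3, any $\ell$-core has at most $5m\le10a^2$ live children after the window. By (iii) and (7), the number of live $(\ell-1)$-cores that are not good is at most
$$10a^2\Bigl(\frac N{T_\ell}+\frac N{a^4}\Bigr)\le\frac Na .$$
This proves (iii) and completes the induction.

Finally, consider any cover contained in the output. Fix $\ell\ge1$ and a stage $t\ne t^*_\ell$ of epoch $\ell$. Let $w$ be a row of rank $t$ in a reliable $\ell$-core. We check how an output column can contain $w$.

- Columns of exceptional iterations miss its block.
- By (ii), columns chosen before epoch $\ell$ contain $w$ only in bundles of epoch $\ell+1$.
- Switches of cores of level at most $\ell$ have no rows of rank $t$.
- No iteration of type (c) in epoch $\ell$ uses its block, and those in later epochs take only lower ranks from the block they use.

Thus, unless $w$ lies in a bundle of an epoch $j\le\ell+1$, it occurs in output columns only as filler of $t$-columns. By (6), the bundles of all these epochs contain at most
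$$45N\sum_{j\le\min(\ell+1,L)}\ln T_j=O(N\ln a)$$
rows. The filler of a $t$-column has at most $s_t$ rows. Hence the number of $t$-columns in the cover, summed over epoch $\ell$, is at least
$$N\Bigl(1-\frac1a\Bigr)\sum_{\substack{a<t\le T_\ell\\ t\ne t_\ell^*}}\frac{2t-1}{s_t}-O\Bigl(\frac{N\ln a}{a^2}\Bigr)
\ \ge\ N\Bigl(2\ln\frac{T_\ell}{T_{\ell-1}}-O\Bigl(\frac{\ln T_{\ell-1}}{T_{\ell-1}}\Bigr)\Bigr).$$

Sum over $\ell=1,\dots,L$. The logarithms telescope, and the error terms have a bounded sum because $T_\ell\ge T_{\ell-1}^{10}$. The cover therefore has at least
$$N\bigl(2\ln T-2\ln T_0-O(1)\bigr)=N\bigl(H(d)-O(1)\bigr)$$
columns. With (1), this proves the theorem. ∎

The constant in Theorem 3 cannot be replaced by $o(1)$. Goldschmidt, Hochbaum and Yu [6] obtain the bound $H(d)-\frac16$ for unit costs and $d\ge3$. They apply the greedy heuristic until no column has more than two new rows, and then finish optimally by a maximum matching. Taking the matched pairs first makes this a run of Algorithm II. For unit costs, the worst case ratio of the best run is therefore $H(d)-\Theta(1)$.

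## 5. Conclusion

The freedom to select rows is worth very little in the worst case. With the greedy function, the best run has worst case ratio $H(d)-o(1)$, even after redundant columns are deleted optimally. Ho observed that his bad examples differ from one function to another. Theorem 3 gives one example for all functions that strictly prefer more new rows at equal cost, so combining such functions and row orders gains at most an additive constant.

Two questions remain. Theorem 2 does not decide whether the best run has worst case ratio exactly $H(d)$ for large fixed $d$. We also do not know whether, for general costs, some function other than $c/k$ gains a positive constant when used with the best row order.
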